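# The Counterfactual Calculus: Coordinates and Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

Correa and Bareinboim (2025) showed that three rules, the *ctf-calculus*, derive every counterfactual probability that is identifiable from a causal diagram and a collection of observational and experimental distributions. We give a short proof of this theorem in its original setting: recursive models, finite domains, and positive joint distributions as input. The proof uses no identification algorithm and no earlier completeness theorem. We write every counterfactual probability as a polynomial in coordinates that range over an open set, chosen so that the available distributions amount to a subset of the coordinates. A query is identifiable exactly when the other coordinates cancel, and the cancellation yields the derivation. One argument covers nested and conditional queries, any collection of experiments, and any fixed finite domains.

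## 1. Introduction

A counterfactual query is identifiable when all causal models that agree on the available distributions also agree on its value. This definition offers no means of computing that value. A completeness theorem supplies one, by showing that a fixed list of rewriting rules always leads from an identifiable query to a formula. For counterfactuals, the rules are those of the ctf-calculus, and the theorem is Theorem 3.2 of Correa & Bareinboim (2025).

The established way to prove such a theorem is to simulate an identification algorithm with the rules, and to construct two indistinguishable models for each way the algorithm can fail. This was done for causal effects by Shpitser & Pearl (2006) and Huang & Valtorta (2006), and for arbitrary experiments by Lee et al. (2019). Kivva et al. (2022; 2023) rebuilt the counterexamples so that they respect positivity. For counterfactuals, the algorithms are ctfID and its conditional version (Correa et al., 2021). Their analysis must also handle conflicts between worlds, and show that a failure in one factor survives summation and conditioning.

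We replace this analysis with a choice of coordinates. The closest earlier work in method is that of Evans (2018), who found the dimension of discrete latent variable models by perturbing the uniform distribution. We apply that idea to the response functions of Balke & Pearl (1994), using parities along bidirected edges as in Shpitser & Pearl (2006). Our coordinates are indexed by connected sets, following Drton & Richardson (2008). Those fixed by the data are a version of the nested Markov parameters of Evans & Richardson (2019), and are computed with the identities of Tian & Pearl (2002). Nabi et al. (2020) used such parameters to prove non-identifiability in missing data problems. The expansion and factorization in Section 2.1 are versions of results of Correa et al. (2021). We prove everything that we need from these works.

Our contributions are the following:

1. **Coordinates**: a polynomial parametrization of all counterfactual probabilities in which the available distributions fix some coordinates and leave the rest locally free.
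2. **Completeness**: a proof of the soundness and completeness theorem in which every derivation consists of expanding the query, cancelling a common factor, and substituting the data.

The lemmas are proved in Appendix A. The only result on graphical models that they take for granted is the soundness of ordinary d-separation. Appendix B, which the main proof does not use, treats the companion theorem on counterfactual d-separation.

**Definitions and Background.** Fix an acyclic causal diagram $\mathcal G$ over variables $\mathbf V$. Each variable $V$ has a finite domain $\mathrm{Val}(V)$ with at least two values, one of which we label $0$. We write $\mathbf v[\mathbf S]$ for the restriction of an assignment $\mathbf v$ to $\mathbf S$. The graph $\mathcal G_{\overline{\mathbf T}}$ is $\mathcal G$ without the edges into $\mathbf T$.

The *c-components* of $\mathbf S\subseteq\mathbf V$ are its connected components under the bidirected edges inside $\mathbf S$. We call $\mathbf S$ *connected* if it has exactly one. A *sink* of $\mathbf S$ is a member with no child in $\mathbf S$.

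A structural causal model (SCM) with diagram $\mathcal G$ has mutually independent exogenous variables $\mathbf U$ and equations $V=f_V(\mathbf{Pa}_V,\mathbf U_V)$. The sets $\mathbf U_V$ and $\mathbf U_W$ meet exactly when $V\leftrightarrow W$ is an edge. The variable $V_{\mathbf t}$ is the solution for $V$ once the equations of $\mathbf T$ are replaced by the constants $\mathbf t$. For $V\in\mathbf T$, it is just notation for the assigned value. A subscript may itself contain counterfactual variables, in which case it is *nested*. Starred symbols such as $\mathbf w_*$ denote conjunctions of statements about counterfactual variables.

Let $\|V_{\mathbf t}\|$ be $V_{\mathbf t}$ with its subscript restricted to the ancestors of $V$ in $\mathcal G_{\overline{\mathbf T}}$. The *ancestral multi-world network* $\mathcal G_A$ of a set of unnested variables is built as follows.

- For each $Y_{\mathbf t}$ in the set and each ancestor $V\notin\mathbf T$ of $Y$ in $\mathcal G_{\overline{\mathbf T}}$, including $Y$, there is a node $\|V_{\mathbf t}\|$, called a *copy* of $V$. It receives an arrow from $\|W_{\mathbf t}\|$ for each $W\in\mathbf{Pa}_V\setminus\mathbf T$.
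- If $V$ has several copies, a latent node $U_V$ points to all of them.
- If $V\leftrightarrow W$ and both have copies, a latent node $U_{VW}$ points to all copies of both.

**Definition 1.1** (ctf-calculus; Correa & Bareinboim, 2025). The calculus has three rules.

- **Rule 1** (consistency). $P(\mathbf y_{\mathbf T_*\mathbf x},\mathbf x_{\mathbf T_*},\mathbf w_*)=P(\mathbf y_{\mathbf T_*},\mathbf x_{\mathbf T_*},\mathbf w_*)$.
- **Rule 2** (independence). $P(\mathbf y_{\mathbf r}\mid\mathbf x_{\mathbf t},\mathbf w_*)=P(\mathbf y_{\mathbf r}\mid\mathbf w_*)$ if $\|\mathbf W_*\|$ d-separates $\|\mathbf Y_{\mathbf r}\|$ from $\|\mathbf X_{\mathbf t}\|$ in the network $\mathcal G_A$ of these variables.
- **Rule 3** (exclusion). $P(\mathbf y_{\mathbf{xz}},\mathbf w_*)=P(\mathbf y_{\mathbf z},\mathbf w_*)$ if $\mathbf X$ contains no ancestor of $\mathbf Y$ in $\mathcal G_{\overline{\mathbf Z}}$.

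Here $\mathbf T_*$ is a possibly nested subscript. As in Eq. (12) of that paper, consistency includes replacing a nested subscript $X_{\mathbf z}$ by $x$ in an event that asserts $X_{\mathbf z}=x$.

A *derivation* is a finite chain of equalities, each justified by a rule, by the probability axioms (including the definition of conditional probability), or by arithmetic. We write $\doteq$ for an equality that has a derivation.

**Definition 1.2** (Identifiability). Let $\mathbb Z$ be any collection of interventions $do(\mathbf z)$. The *available distributions* are the joint distributions $P_{\mathbf z}(\mathbf V\setminus\mathbf Z)$ for $do(\mathbf z)\in\mathbb Z$, where $\mathbf Z=\emptyset$ gives the observational one. Let $\mathcal Q=P(\mathbf y_*\mid\mathbf x_*)$, where $\mathbf x_*$ is not an impossible event. The query $\mathcal Q$ is *identifiable* if any two positive SCMs with diagram $\mathcal G$ and the same available distributions give it the same value.

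Positivity has a weak reading, in which the available distributions and $P(\mathbf x_*)$ are positive. It also has a strong reading, in which every possible counterfactual event has positive probability. Our proof works under either: the derivations need only weak positivity, and the models we construct are strongly positive.

## 2. Counterfactual Coordinates

We first reduce counterfactual events to events about response functions (Section 2.1). We then isolate what the data say about these functions (Section 2.2), and complete that information to a coordinate system (Section 2.3).

### 2.1. Response Profiles

Consider binary variables with edges $X\to Y$ and $X\leftrightarrow Y$. The triple $(X,Y_0,Y_1)$ determines how a unit behaves in every world.

In general, let $\Omega_V$ be the set of functions from $\mathrm{Val}(\mathbf{Pa}_V)$ to $\mathrm{Val}(V)$, and let $\Omega=\prod_V\Omega_V$. The *response function* $R_V=f_V(\cdot,\mathbf U_V)\in\Omega_V$ is the list of the variables $V_{\mathbf{pa}}$, one for each assignment $\mathbf{pa}$ to the parents of $V$. The *profile* $R=(R_V)_V$ determines every counterfactual variable by recursive substitution. Each counterfactual event is thus a subset of $\Omega$ that does not depend on the model. Strong positivity says that every profile has positive probability.

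**Lemma 2.1** (Soundness). *The three rules hold in every SCM with diagram $\mathcal G$, whenever their terms are defined. In Rules 1 and 3, the two events are the same subset of $\Omega$.*

**Lemma 2.2** (Expansion and factorization).

*(a) Every counterfactual event $e$, nested or not, satisfies $P(e)\doteq\sum_{r\in e}P(R=r)$.*

*(b) Let $\mathbf S,\mathbf S'$ be disjoint sets with no bidirected edge between them. Let $e,e'$ be conjunctions of statements $V_{\mathbf{pa}}=v$, with $V\in\mathbf S$ and $V\in\mathbf S'$ respectively. Then $P(e,e')\doteq P(e)P(e')$.*

By (a), any linear identity between indicators of events gives a derivable identity between their probabilities.

### 2.2. Basic Events

For $\mathbf S\subseteq\mathbf V$ and an assignment $\mathbf v$ to $\mathbf V$, define

$$
E(\mathbf S,\mathbf v)=\{r\in\Omega: r_V(\mathbf v[\mathbf{Pa}_V])=\mathbf v[V]\text{ for all }V\in\mathbf S\},
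\qquad Q[\mathbf S](\mathbf v)=P(E(\mathbf S,\mathbf v)).
$$

The functions $Q[\mathbf S]$ are the c-factors of Tian & Pearl (2002).

**Definition 2.3** (Basic event). A pair $(\mathbf S,\mathbf v)$ is *reachable* if, for some $do(\mathbf z)\in\mathbb Z$ with $\mathbf v[\mathbf Z]=\mathbf z$, the set $\mathbf S$ is obtained from $\mathbf V\setminus\mathbf Z$ by zero or more steps, each deleting a sink or passing to a c-component. A *basic event on* a connected set $\mathbf C$ is an event $E(\mathbf C,\mathbf v)$ such that $(\mathbf C,\mathbf v)$ is reachable and $\mathbf v$ is nonzero at every sink of $\mathbf C$. Equal events are counted once.

These events carry exactly the information in the data.

**Lemma 2.4** (Data). *In positive models:*

*(a) the probability of each basic event reduces, by a derivation, to a function of the available distributions;*

*(b) the probabilities of the basic events determine the available distributions.*

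They also carry it without redundancy. Let $L_{\mathbf S}$ be the space of real functions on $\Omega$ that depend only on $r_{\mathbf S}=(r_V)_{V\in\mathbf S}$. Let

$$K_{\mathbf S}=\sum_{V\in\mathbf S}L_{\mathbf S\setminus\{V\}}$$

be the subspace spanned by functions of fewer variables.

**Lemma 2.5** (Linear independence). *The indicators of the basic events on $\mathbf C$ are linearly independent modulo $K_{\mathbf C}$.*

### 2.3. Known and Hidden Coordinates

The indicators of the events $\{R_{\mathbf C}=r_{\mathbf C}\}$ span $L_{\mathbf C}$. Lemma 2.5 therefore permits the following choice.

**Definition 2.6** (Coordinates). For each connected set $\mathbf C$, start with the basic events on $\mathbf C$, if any. Add events $\{R_{\mathbf C}=r_{\mathbf C}\}$ until the indicators form a basis of $L_{\mathbf C}$ modulo $K_{\mathbf C}$. The resulting events are the *coordinate events on* $\mathbf C$. Over all $\mathbf C$, the probabilities of the basic events form the vector $\mathbf a$ of *known coordinates*. Those of the added events form the vector $\mathbf b$ of *hidden coordinates*.

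**Lemma 2.7** (Polynomial form). *For every counterfactual event $e$ there is a polynomial $F_e$, independent of the model, such that $P(e)\doteq F_e(\mathbf a,\mathbf b)$.*

**Lemma 2.8** (Free variation). *The set of vectors $(\mathbf a,\mathbf b)$ attained by strongly positive SCMs with diagram $\mathcal G$ contains a nonempty open set.*

Thus the coordinates express every counterfactual probability, and they satisfy no polynomial relation.

## 3. Completeness of the Counterfactual Calculus

Once a query is written in coordinates, its identifiability can be read from the expression.

*Example 1* (Two queries in one diagram). Take the binary diagram of Section 2.1, with the observational distribution and both experiments on $X$ available. The coordinates can be chosen as follows.

| Connected set | Known coordinates | Hidden coordinates |
|---|---|---|
| $\{X\}$ | $a_1=P(X=1)$ | none |
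| $\{Y\}$ | $a_2=P(Y_0=1)$, $a_3=P(Y_1=1)$ | $b_1=P(Y_0=1,Y_1=1)$ |
| $\{X,Y\}$ | $a_4=P(X=0,Y_0=1)$, $a_5=P(X=1,Y_1=1)$ | $b_2=P(X=1,Y_0=1,Y_1=1)$ |

The probability of necessity and sufficiency is $P(Y_1=1,Y_0=0)=a_3-b_1$. It involves a hidden coordinate, so it is not identifiable. In contrast,

$$P(Y_1=1\mid X=0)=\frac{a_3-a_5}{1-a_1}$$

is identifiable. This familiar formula relies on $X$ being binary. The coordinates detect it although $P(Y_1=1,X=0)$ is an inconsistent factor in the sense of Correa et al. (2021, Definition 6). ∎

**Theorem 3.1** (Soundness and completeness; Theorem 3.2 of Correa & Bareinboim, 2025). *In the setting of Definition 1.2, a query $\mathcal Q=P(\mathbf y_*\mid\mathbf x_*)$ is identifiable if and only if the ctf-calculus and the probability axioms reduce it to a function of the available distributions.*

*Proof.* By Lemma 2.1, a derived formula holds in every positive model, so a query that has one is identifiable.

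Conversely, suppose that $\mathcal Q$ is identifiable.

*Expand.* Lemma 2.7 gives polynomials $N,D$ with

$$\mathcal Q\doteq\frac{P(\mathbf y_*,\mathbf x_*)}{P(\mathbf x_*)}\doteq\frac{N(\mathbf a,\mathbf b)}{D(\mathbf a,\mathbf b)}.$$

*Cancel.* By Lemma 2.8, strongly positive models attain every point $(\mathbf a,\mathbf b)$ of some nonempty open box $O\times O'$. In particular, $D>0$ there. Fix $\mathbf b_0\in O'$. By Lemma 2.4(b), models at $(\mathbf a,\mathbf b)$ and $(\mathbf a,\mathbf b_0)$ have the same available distributions. Identifiability then gives

$$\frac{N(\mathbf a,\mathbf b)}{D(\mathbf a,\mathbf b)}=\frac{N(\mathbf a,\mathbf b_0)}{D(\mathbf a,\mathbf b_0)}\qquad\text{on }O\times O'.$$

Write the right side in lowest terms as $N_0(\mathbf a)/D_0(\mathbf a)$. The equation $ND_0=DN_0$ holds on an open set, so it is an identity of polynomials. Any divisor of $D_0$ involves only $\mathbf a$, so $N_0$ and $D_0$ remain coprime in $\mathbb R[\mathbf a,\mathbf b]$. By unique factorization, $D=gD_0$ and $N=gN_0$ for some polynomial $g$.

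In every positive model, whether or not its coordinates lie in the box, $gD_0=P(\mathbf x_*)\ne0$. We may therefore cancel $g$ and obtain

$$\mathcal Q\doteq N_0(\mathbf a)/D_0(\mathbf a).$$

*Substitute.* Lemma 2.4(a) reduces each entry of $\mathbf a$ to a function of the available distributions. ∎

The proof needs identifiability only at the stated values $\mathbf y_*,\mathbf x_*$ and for the given domains. If a query is identifiable for all values or all finite domains, the theorem applies to each choice. An experiment may also be available at only some values of $\mathbf Z$.

As in Correa et al. (2021), each input is a joint distribution over all variables not intervened on. This matters: when the inputs are marginals, an identifiable quantity need not have a rational formula valid in all positive models (Kivva et al., 2026, Theorem 3).

## 4. Conclusions

We derived the completeness of the ctf-calculus from three facts. The rules put every counterfactual probability in polynomial form (Lemma 2.7), the data amount to a subset of the coordinates (Lemma 2.4), and the coordinates vary freely (Lemma 2.8). A single family of models, which depends on neither the query nor the experiments, replaces the counterexamples for unidentifiable and inconsistent factors. Summation and conditioning need no separate analysis.

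The resulting derivations depend on the domains and can be very long. The theorem makes no claim about their length, and graphical algorithms remain the practical way to find compact formulas.

## A. Proofs

### A.1. Response Profiles

**Proof of Lemma 2.1.** Fix a profile. If the solution of a submodel already has $\mathbf X=\mathbf x$, it also solves the submodel that additionally fixes $\mathbf X$ to $\mathbf x$. Solutions are unique, which gives Rule 1. Its nested form is the definition of a nested subscript.

Under $do(\mathbf t)$, the equations of the ancestors of $V$ in $\mathcal G_{\overline{\mathbf T}}$ involve only those ancestors. Changing any other equations therefore leaves $V$ unchanged. This gives Rule 3, and also $V_{\mathbf t}=\|V_{\mathbf t}\|$.

For Rule 2, we use the soundness of d-separation: in a distribution that factorizes according to a DAG, d-separation implies conditional independence (Lauritzen et al., 1990). Form a DAG $\mathcal H$ from $\mathcal G_A$ by replacing its latent nodes with the actual exogenous variables, each member of $\mathbf U_V$ pointing to all copies of $V$. The exogenous variables are independent and each copy is a function of its parents, so their joint distribution factorizes according to $\mathcal H$.

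It remains to turn a d-connecting path in $\mathcal H$ into one in $\mathcal G_A$. An exogenous variable occurs on the path only as a fork, between copies of one variable or of two variables joined by a bidirected edge. Replace it with the corresponding $U_V$ or $U_{VW}$. If a latent node now occurs more than once, delete the stretch between its first and last occurrences. The result is a d-connecting path in $\mathcal G_A$. ∎

**Proof of Lemma 2.2.** (a) Remove nested subscripts from the inside out, by summing over their values and applying consistency. Then, for each subscript $\mathbf t$ in a term, sum over the unspecified values of all $V_{\mathbf t}$ with $V\notin\mathbf T$.

Treat the variables of each world $\mathbf t$ in reverse topological order. When $V_{\mathbf t}$ is reached, the event still specifies $W_{\mathbf t}$ for every $W\in\mathbf{Pa}_V\setminus\mathbf T$. Rule 1 adds these values to the subscript of $V$. Rule 3, with $\mathbf Z=\mathbf{Pa}_V$, then removes all non-parents from that subscript.

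Every statement now has the form $V_{\mathbf{pa}}=v$. Discard contradictory terms and sum over the unspecified entries of $R$. Each step has preserved a subset of $\Omega$ or partitioned it, so every profile in $e$ occurs exactly once.

(b) The network $\mathcal G_A$ of any set of variables $V_{\mathbf{pa}}$ consists of those variables and their latent parents. It thus has no path from a variable of $e$ to a variable of $e'$. Expand $P(e,e')$ by the chain rule, listing $e$ first. In each factor belonging to $e'$, Rule 2 deletes the conditions from $e$ one at a time. Recombining gives $P(e)P(e')$.

As usual, a chain-rule product is read as zero once a factor vanishes. The first vanishing factor is well defined and remains zero throughout, so null conditioning events cause no difficulty. ∎

### A.2. Basic Events

**Proof of Lemma 2.4.** Lemma 2.2 gives three identities:

$$Q[\mathbf V\setminus\mathbf Z](\mathbf v)\doteq P_{\mathbf z}(\mathbf v[\mathbf V\setminus\mathbf Z])\quad\text{if }\mathbf v[\mathbf Z]=\mathbf z,\tag{1}$$

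$$Q[\mathbf S\setminus\{V\}](\mathbf v)\doteq\sum_{\mathbf v[V]}Q[\mathbf S](\mathbf v)\quad\text{if $V$ is a sink of }\mathbf S,\tag{2}$$

$$Q[\mathbf S\cup\mathbf S'](\mathbf v)\doteq Q[\mathbf S](\mathbf v)\,Q[\mathbf S'](\mathbf v)\quad\text{for $\mathbf S,\mathbf S'$ as in Lemma 2.2(b)}.\tag{3}$$

In (1), both events say that $\mathbf v$ solves the equations under $do(\mathbf z)$. In (2), the value of a sink occurs in no subscript, so the sum is an ordinary marginalization.

(a) Fix $do(\mathbf z)\in\mathbb Z$. We reduce $Q[\mathbf S](\mathbf v)$ to the data, for all $\mathbf v$ with $\mathbf v[\mathbf Z]=\mathbf z$, by induction on the steps leading to $\mathbf S$. Identity (1) starts the induction, and (2) handles the deletion of a sink.

For a c-component $\mathbf C$ of $\mathbf S$, order $\mathbf S$ topologically as $V_1,\dots,V_m$, and put $\mathbf S_j=\{V_1,\dots,V_j\}$. Each $Q[\mathbf S_j]$ is obtained from $Q[\mathbf S]$ by (2). Telescoping and then using (3),

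$$Q[\mathbf C]\doteq\prod_{j:V_j\in\mathbf C}\frac{Q[\mathbf S_j\cap\mathbf C]}{Q[\mathbf S_{j-1}\cap\mathbf C]}\doteq\prod_{j:V_j\in\mathbf C}\frac{Q[\mathbf S_j]}{Q[\mathbf S_{j-1}]},$$

because $\mathbf S_j\setminus\mathbf C=\mathbf S_{j-1}\setminus\mathbf C$ when $V_j\in\mathbf C$. Every denominator is at least $Q[\mathbf V\setminus\mathbf Z](\mathbf v)>0$.

(b) By (1), it suffices to determine $Q[\mathbf S](\mathbf v)$ for every reachable pair. Use induction on $|\mathbf S|$, and then on the number of sinks at which $\mathbf v$ is $0$. We have $Q[\emptyset]=1$. If $\mathbf S$ has several c-components, apply (3). If $\mathbf v$ is $0$ at a sink $V$, then (2) expresses $Q[\mathbf S](\mathbf v)$ as $Q[\mathbf S\setminus\{V\}](\mathbf v)$ minus the terms in which $V$ is nonzero. In both cases, the new pairs are reachable and come earlier in the induction. In the remaining case, $E(\mathbf S,\mathbf v)$ is basic. ∎

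For the remaining proofs, put $\langle g,h\rangle=|\Omega|^{-1}\sum_r g(r)h(r)$. A *contrast on* $\mathbf C$ is a product $\prod_{V\in\mathbf C}h_V(r_V)$ in which each $h_V$ sums to zero over $\Omega_V$. It is orthogonal to any function that ignores $r_V$ for some $V\in\mathbf C$.

The space $L_{\mathbf C}$ is spanned by products $\prod_{V\in\mathbf C}g_V(r_V)$. Splitting each $g_V$ into a constant and a zero-sum function writes such a product as a contrast plus an element of $K_{\mathbf C}$. Hence the contrasts on $\mathbf C$ span the orthogonal complement $H_{\mathbf C}$ of $K_{\mathbf C}$ in $L_{\mathbf C}$.

**Proof of Lemma 2.5.** It suffices to find, for each basic event $E(\mathbf C,\mathbf v)$, a contrast that has nonzero inner product with its indicator and is orthogonal to those of the other basic events on $\mathbf C$.

For each $V\in\mathbf C$, choose a value $c_V\neq\mathbf v[V]$, taking $c_V=0$ if $V$ is a sink. Choose $\rho_V,\rho'_V\in\Omega_V$ that differ only at the argument $\mathbf v[\mathbf{Pa}_V]$, where they take the values $\mathbf v[V]$ and $c_V$ respectively. Let

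$$h(r)=\prod_{V\in\mathbf C}\big(\mathbf 1[r_V=\rho_V]-\mathbf 1[r_V=\rho'_V]\big).$$

For a basic event $E(\mathbf C,\mathbf w)$, the inner product $\langle\mathbf 1_{E(\mathbf C,\mathbf w)},h\rangle$ is a positive constant times

$$\prod_{V\in\mathbf C}\mathbf 1\big[\mathbf w[\mathbf{Pa}_V]=\mathbf v[\mathbf{Pa}_V]\big]\,\Big(\mathbf 1\big[\mathbf w[V]=\mathbf v[V]\big]-\mathbf 1\big[\mathbf w[V]=c_V\big]\Big).$$

This product is $1$ when $\mathbf w=\mathbf v$. If it is nonzero, then $\mathbf w$ agrees with $\mathbf v$ on all parents of members of $\mathbf C$, and these include all non-sinks of $\mathbf C$. At a sink, $\mathbf w[V]\ne0=c_V$, so the assignments agree there too. Thus $E(\mathbf C,\mathbf w)=E(\mathbf C,\mathbf v)$. ∎

### A.3. Known and Hidden Coordinates

**Proof of Lemma 2.7.** By Lemma 2.2(a), it suffices to treat the events $\{R_{\mathbf S}=r_{\mathbf S}\}$. Use induction on $|\mathbf S|$. For $\mathbf S=\emptyset$ the probability is $1$. If $\mathbf S$ has several c-components, Lemma 2.2(b) factors the probability into earlier cases.

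If $\mathbf S$ is connected, Definition 2.6 writes the indicator as a linear combination of indicators of coordinate events, plus an element of $K_{\mathbf S}$. That element is a linear combination of indicators from earlier cases. By Lemma 2.2(a), the corresponding identity between probabilities is derivable. ∎

**Proof of Lemma 2.8.** For every connected $\mathbf C$, choose a basis of $H_{\mathbf C}$ consisting of contrasts. List all these contrasts as $h_k=\prod_{V\in\mathbf C_k}h_{kV}$. We construct a family of models with one small real parameter $\theta_k$ for each $k$.

For every $k$ and every bidirected edge inside $\mathbf C_k$, take an independent uniform sign in $\{-1,1\}$, shared by the two endpoints. For $V\in\mathbf C_k$, let $\sigma_{kV}$ be the product of the signs with index $k$ at $V$, an empty product being $1$. For $\mathbf T\subseteq\mathbf C_k$,

$$\mathbb E\prod_{V\in\mathbf T}\sigma_{kV}=\begin{cases}1&\text{if }\mathbf T=\emptyset\text{ or }\mathbf T=\mathbf C_k,\\0&\text{otherwise.}\end{cases}\tag{4}$$

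In the first case, every sign occurs an even number of times. In the second, connectedness gives an edge with exactly one endpoint in $\mathbf T$, and its sign occurs once.

Choose numbers $t_{kV}$ of absolute value $|\theta_k|^{1/|\mathbf C_k|}$ with $\prod_{V\in\mathbf C_k}t_{kV}=\theta_k$. Given the signs, draw the response functions independently, with probabilities

$$P(R_V=r_V\mid\text{signs})=\frac1{|\Omega_V|}\Big(1+\sum_{k:V\in\mathbf C_k}t_{kV}\,\sigma_{kV}\,h_{kV}(r_V)\Big).\tag{5}$$

These sum to one, and are positive for all $\theta$ near $0$. They define a strongly positive SCM with diagram $\mathcal G$: the mechanism $f_V$ draws $R_V$ using private noise and the signs at $V$, and applies it to $\mathbf{Pa}_V$.

Multiply (5) over $V$, expand, and average over the signs. By (4), a term survives only if each index $k$ is selected at all of $\mathbf C_k$ or at none of it. Therefore

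$$P_\theta(R=r)=\frac1{|\Omega|}\sum_J\prod_{k\in J}\theta_kh_k(r)=\frac1{|\Omega|}\Big(1+\sum_k\theta_kh_k(r)+O(|\theta|^2)\Big),$$

where $J$ ranges over the sets of indices whose $\mathbf C_k$ are pairwise disjoint.

The map $\theta\mapsto(\mathbf a,\mathbf b)$ is thus polynomial. For a coordinate event $A$ on $\mathbf C$, its Jacobian at $0$ has entries

$$\frac{\partial P_\theta(A)}{\partial\theta_k}\Big|_{\theta=0}=\langle\mathbf 1_A,h_k\rangle,$$

which vanish unless $\mathbf C_k\subseteq\mathbf C$. Ordering the connected sets by size makes the Jacobian block triangular. The diagonal block for $\mathbf C$ pairs a basis of $L_{\mathbf C}$ modulo $K_{\mathbf C}$ with a basis of the orthogonal complement $H_{\mathbf C}$, so it is square and invertible. By the inverse function theorem, the image of any neighborhood of $0$ contains a nonempty open set. ∎

## B. Completeness of Counterfactual d-separation

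Theorem 2.5 of Correa & Bareinboim (2025) states that d-separation in $\mathcal G_A$ is sound and complete for counterfactual independence. Soundness is part of Lemma 2.1.

For completeness, the domains must be allowed to grow. To see why, take $X\to Y\leftrightarrow W$ with $X$ binary. Then $Y$ is a function of $(X,Y_0,Y_1)$, and so is independent of $W$ given them, although the path $Y\leftarrow U_{YW}\to W$ is open. With larger domains, the claim reduces directly to the classical one for DAGs.

**Proposition B.1.** *Suppose $\|X_{\mathbf t}\|$ and $\|Y_{\mathbf r}\|$ are d-connected given $\|\mathbf Z_*\|$ in their network $\mathcal G_A$. On suitably enlarged finite domains, there are infinitely many strongly positive SCMs with diagram $\mathcal G$ in which $X_{\mathbf t}$ and $Y_{\mathbf r}$ are dependent given $\mathbf Z_*$.*

*Proof.* Every DAG carries a finite-valued Bayesian network whose conditional independences are exactly its d-separations (Meek, 1995). Take one on $\mathcal G_A$. Write the value $B_n$ of each copy $n$ as a function $g_n$ of its parents and of independent noise. We simulate this network by making each variable announce which copy it is.

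Add to $\mathrm{Val}(V)$ the pairs $(n,s)$, where $n$ is a copy of $V$ and $s$ is a value of $B_n$. Say that an assignment to $\mathbf{Pa}_V$ *matches* the copy $n=V_{\mathbf z}$ if it agrees with $\mathbf z$ on $\mathbf{Pa}_V\cap\mathbf Z$ and gives every other parent $W$ a pair whose first entry is $\|W_{\mathbf z}\|$. An assignment matches at most one copy, because $\mathbf z$ is the union of its values on $\mathbf{Pa}_V\cap\mathbf Z$ and the subscripts of these $\|W_{\mathbf z}\|$.

Give $f_V$ as exogenous arguments $U_V$, the noise of each copy of $V$, and $U_{VW}$ for each edge $V\leftrightarrow W$. Those absent from $\mathcal G_A$ are fresh independent variables. On an assignment matching $n$, let $f_V$ return $n$ paired with the value of $g_n$. On other assignments, let it return $0$. By induction in topological order, each counterfactual variable $n$ equals $(n,B_n)$, so the required dependence holds.

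Finally, replace each $R_V$, independently and with probability $\delta$, by a uniformly random response function. The model becomes strongly positive. By continuity, the dependence persists for all sufficiently small $\delta>0$. ∎
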